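# On the Collapse of Meta-learned Data Weights at Large Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for Training-data Selection (MTS) learns data weights by differentiating the validation loss through one training step. The weights often concentrate on a few examples. Existing explanations treat the main model as frozen, and a proposed remedy is to increase the batch size $N$. We analyze the coupled stochastic dynamics and find a cause that persists at large $N$: the look-ahead rewards the selector for choosing examples whose gradients nearly vanish.

We quantify this for a class of smooth problems that includes noisy least squares under distribution shift. If the weights are confined to $[\delta,1]$, the long-run effective batch size is $\Theta(N\delta^{2/3})$. If the ceiling is removed and the meta step is scaled by the total batch weight, it is $O(1/\eta+\log N)$, where $\eta$ is the learning rate of the model. In a regression model with unbiased noise, a log-linear selection network converges almost surely to inverse squared errors, which gives a Poisson–Dirichlet law for the weights in a large batch. Finally, a penalty of order $\eta^2$ restores an effective batch size of order $N$.

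## 1 Introduction

When the training and target distributions differ, a small validation set can be used to learn which training examples to trust (Ren et al., 2018; Shu et al., 2019). A selection network assigns weights $w_i=s_\phi(z_i)$ to a batch $z_1,\dots,z_N$. With $p_i=w_i/\sum_jw_j$ and per-example gradients $g_i$, the parameters $\phi$ descend on the look-ahead loss

$$\mathcal L_{\rm val}\Big(\theta-\eta\sum_{i=1}^Np_ig_i\Big).\tag{1}$$

Du et al. (2026a) call this framework MTS. They observe that the mean weight and the effective batch size $\mathrm{EBS}=(\sum_ip_i^2)^{-1}$ both fall during training. They prove that $p$ becomes one-hot when the alignments between training and validation gradients are held constant, and they recommend larger batches.

The alignments are not constant, however. The model responds to the weights, and the validation gradient vanishes as the model approaches the validation optimum. Do the weights still collapse when both networks are trained? If so, which examples survive, and can a large batch prevent it?

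We show that they do collapse, for a different reason. Near the validation optimum, (1) penalizes the length of the step. Normalization stops the selector from shortening the step by scaling all weights down, but it can still choose examples with small gradients. In regression, the smallest of $N$ residuals is of order $1/N$. Concentrating on the best-fitted few therefore lowers the squared step from order $\eta^2/N$ to order $\eta^2/N^2$.

Turning this into a proof takes more work. The fluctuations of the model contribute terms of the same order, (1) is not convex in the weights, and the weights are not known to converge. We prove an inequality between time averages that needs no description of the trajectory.

The paper makes four contributions.

- We show that coupled MTS implicitly minimizes gradient noise, up to a constant factor, among weightings that steer the model to the validation optimum (Theorem 3.6).
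- We determine the order of the long-run EBS for bounded weights (Theorem 3.7), and show that it is at most logarithmic in $N$ for unbounded weights (Theorem 3.8). Both results hold from any initialization.
- We give a penalty that prevents the collapse (Theorem 3.9).
- We find the exact limit of a log-linear selection network, and show that it is precise input features that enable the collapse (Theorem 4.2 and Corollary 4.3).

## 2 Related Work

### 2.1 Concentration of Learned Data Weights

Du et al. (2026a) prove winner-takes-all dynamics for fixed alignments. Du et al. (2026b) extend this to sigmoid weights, again with fixed models. Grangier et al. (2023) also report concentration empirically.

The closest analysis of joint dynamics is by Ivanova and Ablin (2023), who study a deterministic flow with an implicit hypergradient. They obtain sparse weights when the weights move much faster than the model, assuming that the frozen-model flow converges. For slow weights they recover the exact bi-level flow on finite horizons. We study the one-step mini-batch algorithm, and our collapse occurs for arbitrarily slow weights.

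### 2.2 One-step Hypergradients

Ren et al. (2018) and Shu et al. (2019) give descent and stationarity guarantees, which do not describe the weights. Das et al. (2026) give a finite-budget example in which one-step data mixing fails. Zhang et al. (2025) prove that meta-reweighting filters noisy labels early in training. Their guarantee ends when the validation residual becomes small, and our results concern this late stage.

Wu et al. (2018) showed that short-horizon objectives favor small learning rates. The mechanism here is related, but acts through normalized data weights.

### 2.3 Technical Tools

We use the potential arguments of online gradient descent (Zinkevich, 2003) and regret matching (Hart and Mas-Colell, 2000). The batch plays the role of the awake set of Freund et al. (1997). Our noise-floor estimate is in the spirit of the fluctuation–dissipation relations of Yaida (2019). The Laplace representation in Lemma 3.5 is standard for self-normalized sums (Fuchs et al., 2001).

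## 3 Collapse in the Coupled Dynamics

### 3.1 Notations and Problem Definition

Each iteration draws a fresh i.i.d. batch of size $N\ge2$ from a distribution $P$, such as the uniform distribution on a training set. The training loss $\ell(\theta,z)$ has gradient $g(\theta,z)$, and $g_i=g(\theta_t,z_i)$. The validation loss has gradient $\gamma$ and minimizer $\theta_{\rm v}$. We write

$$e_t=\theta_t-\theta_{\rm v},\qquad r(z)=\|g(\theta_{\rm v},z)\|,\qquad r_i=r(z_i).$$

In this section the selector is $s_\phi(z)=\langle\phi,\psi(z)\rangle$, where the feature $\psi(z)$ is a finite-dimensional probability vector. One-hot features give one weight per training example. Let $S=\sum_iw_i$. The symbol $\mathbb E_t$ denotes expectation given everything before batch $t$ is drawn.

### 3.2 Optimizing the Data Weights

The look-ahead point is $\theta_t'=\theta_t-\eta\hat g_t$, where $\hat g_t=\sum_ip_ig_i$. Let $\hat\gamma_t$ be a stochastic validation gradient whose mean, given the past and the training batch, is $\gamma(\theta_t')$. Define

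$$a_i=\langle\hat\gamma_t,g_i\rangle,\qquad \bar a=\sum_ip_ia_i,\qquad U_t=\sum_i(a_i-\bar a)\psi(z_i).$$

The stochastic hypergradient of (1) is $-\eta U_t/S$. For a floor $\delta>0$, we consider two coordinatewise rules:

$$\phi_{t+1}=\operatorname{clip}_{[\delta,1]}(\phi_t+\beta U_t/S),\tag{B}$$

$$\phi_{t+1}=\max(\delta,\ \phi_t+\beta U_t).\tag{U}$$

Rule (B) is projected hypergradient descent with bounded weights. Rule (U) has no ceiling, as in the analysis of Du et al. (2026a), and its learning rate is proportional to $S$. The initial $\phi_0$ is any feasible point. The model then steps on the same batch with the new weights:

$$\theta_{t+1}=\theta_t-\eta\sum_ip_i(\phi_{t+1})g_i.$$

**Assumption 3.1 (Regularity).** The maps $g(\cdot,z)$ and $\gamma$ are 1-Lipschitz, $\mathcal L_{\rm val}$ is convex, and $r\le G$. The vectors $\theta_t$ and $\hat\gamma_t$ stay in a bounded set that does not depend on $\beta$.

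The unit Lipschitz constants only fix the units of $\eta$ and $\beta$. The training losses need not be convex.

**Definition 3.2 (Matching density).** Fix $\mu\in(0,1]$. A function $q=s_{\phi^q}$ with coefficients $\phi^q\ge0$ is a *matching density* if $\mathbb Eq=1$, $\mathbb E[q(z)g(\theta_{\rm v},z)]=0$, and

$$\big\langle\gamma(\theta),\mathbb E[q(z)g(\theta,z)]\big\rangle\ge\mu\|\theta-\theta_{\rm v}\|^2\quad\text{for all }\theta.$$

Training on a matching density steers the model to $\theta_{\rm v}$. We are interested in problems where both a diffuse and a concentrated one exist.

**Assumption 3.3 (Well-fitted examples at scale $\tau$).** For a constant $c_0\ge1$:

- (a) $P(r\le s)\le c_0s$ for all $s\ge1/(2c_0N)$.
- (b) Some matching density $q_\tau$ has coefficients at most $c_0/\tau$ and vanishes where $r>\tau$.
- (c) Some matching density $q_{\rm b}$ has coefficients in $[1/c_0,c_0]$.

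These conditions hold in ordinary noisy regression (Appendix D).

**Proposition 3.4 (Least squares).** Let $P$ be uniform on $n$ i.i.d. examples $(x,y)$, with one weight per example and loss $\frac12(\langle\theta,x\rangle-y)^2$. Suppose that $0<x_-\le\|x\|\le1$, that $y$ is bounded, and that $\eta\le1$. Let $\mathcal L_{\rm val}$ be the squared loss on a fixed finite validation set, with Hessian $0\prec A\preceq I$ and mini-batch gradients $\hat\gamma_t$. Assume:

- $AH+HA\succ0$, where $H=\mathbb E[xx^\top]$.
- Given $x$, the residual $\xi=\langle\theta_{\rm v},x\rangle-y$ has a density with values in $[f_-,f_+]\subset(0,\infty)$ on $[-\xi_0,\xi_0]$.

Then there are $\mu,c_0,G$ such that, for every $N$ and every $\tau\in(0,\xi_0]$, Assumptions 3.1 and 3.3 hold almost surely for all large $n$.

The matrix condition holds for every $A$ when the training inputs are whitened, and for every $H\succ0$ when $A$ is close to $H$. The training and validation labels need not follow the same model.

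**Conventions.** We write $\operatorname{Av}[Y]=T^{-1}\sum_{t<T}\mathbb EY_t$. A bound holds *in the long run* if there is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, it holds for all large $T$. In Section 3 and its proofs, the positive constants $c,C$ depend only on $\mu,c_0,G$. Theorems 3.6–3.9 all take Assumption 3.1 and $\eta\le\mu^2/128$ as given.

### 3.3 Dynamics of the Data Weights

We measure the gradient noise of a selector by

$$J=\mathbb E\sum_ip_i^2r_i^2,$$

where the expectation is over a batch, and write $J_t$ for its value at $\phi_t$. The first lemma says that a selector cannot reduce noise by making gradients cancel, and that low noise forces a small EBS (Appendix A).

**Lemma 3.5 (Low noise requires concentration).** Fix any positive selector.

(i) For every bounded vector-valued function $v$,

$$\mathbb E\Big\|\sum_ip_iv(z_i)\Big\|^2\ge\mathbb E\sum_ip_i^2\|v(z_i)\|^2.$$

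(ii) Under Assumption 3.3(a), the number $k=N^2J$ is at least $1/(16c_0^2)$, and for all $y\ge1$,

$$\mathbb E\sum_{i:\,r_i>y/N}p_i\le\sqrt{2c_0k/y},\qquad \Pr(\mathrm{EBS}>y)\le20c_0\sqrt{k/y}.$$

It remains to show that MTS drives $J_t$ down. For a matching density $q$, define

$$\omega_t=\frac1N\sum_iq(z_i),\qquad \hat g^q_t=\frac1N\sum_iq(z_i)g_i,\qquad X_t=\langle\gamma(\theta_t'),\hat g_t^q-\omega_t\hat g_t\rangle.$$

The derivative of (1) in the direction $\phi^q$ is $-\eta NX_t/S$. Thus $X_t$ measures the gain from moving toward $q$.

We allow time weights $\alpha_t$ that are known before batch $t$ and satisfy $1\le\alpha_t\le O(1)$ and $|\alpha_{t+1}-\alpha_t|=O(\beta)$. Put $\operatorname{Av}_\alpha[Y]=\operatorname{Av}[\alpha Y]/\operatorname{Av}[\alpha]$. Constants in $O(\cdot)$ may depend on everything except $\beta,t,T$. A term is $o(1)$ if it vanishes when $T\to\infty$ and then $\beta\to0$.

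**Theorem 3.6 (The hypergradient favors low noise).** Let $q\le Q$ be a matching density with $N/Q\ge128/(\eta\mu^2)$, and let $\mathcal E=\operatorname{Av}_\alpha[\|e\|^2]$. Under either rule,

$$\operatorname{Av}_\alpha[X]\ge\frac\mu4\mathcal E-\Delta_q-o(1),\qquad \operatorname{Av}_\alpha[J]\le\frac5\eta\mathcal E+o(1),\tag{2}$$

where

$$\Delta_q=\frac{8\eta}{\mu}\,\frac{\mathbb E[q^2r^2]}N+2\eta G^2\exp\Big(-\frac{\mu^2N}{512Q}\Big).$$

The same holds for any update with $s_{\phi_{t+1}}(z)/s_{\phi_t}(z)=1+O(\beta)$ uniformly in $z$.

The proof is in Appendix B. The average gain is positive until $J$ comes within a constant factor of $\mathbb E[q^2r^2]/N$, apart from an exponentially small term. Gradient descent on $\phi$ cannot leave a positive gain unused forever. So among the weightings that solve the selection problem, MTS moves to one with nearly the least noise.

### 3.4 What Degrades and Repairs the Effective Batch Size

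The next three theorems are proved in Appendix C.

**Theorem 3.7 (Bounded weights).** Let $\delta\le1/(2c_0^2)$. There is $N_0=N_0(\delta,\eta,\mu,c_0,G)$ with the following property. If $N\ge N_0$ and Assumption 3.3 holds with $\tau=\delta^{2/3}$, then under rule (B), in the long run,

$$\frac{c}{N\delta^{2/3}}\le\operatorname{Av}\Big[\frac1{\mathrm{EBS}}\Big]\le\operatorname{Av}\Big[\frac1S\Big]\le\frac{C}{N\delta^{2/3}},\qquad \operatorname{Av}[\|e\|^2]\le\frac{C\eta}N.$$

In harmonic mean, both the mean weight $S/N$ and the used fraction $\mathrm{EBS}/N$ are of order $\delta^{2/3}$. These are two of the quantities that Du et al. (2026a) observe to fall. A larger batch raises the EBS, as in their experiments, but the fraction is set by the output range of the selector. Without a limit on that range, almost all of the benefit disappears.

**Theorem 3.8 (Unbounded weights).** Let

$$K=\frac{128}{\eta\mu^2}+\frac{1024\log N}{\mu^2},$$

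and suppose Assumption 3.3(a,b) holds with $\tau=c_0K/N$. Under rule (U), in the long run, for all $y\ge1$,

$$\operatorname{Av}\big[\mathbf 1\{\mathrm{EBS}>y\}\big]\le C\sqrt{K/y},\qquad \operatorname{Av}\Big[\sum_{i:\,r_i>y/N}p_i\Big]\le C\sqrt{K/y}.$$

Moreover,

$$\frac{c\eta}{N^2}\le\operatorname{Av}[\|e\|^2]\le\frac{C(1+\eta\log N)}{N^2}.$$

At a fixed learning rate, an expected 99% of iterations therefore use only $O(\log N)$ effective examples. The survivors are examples that $\theta_{\rm v}$ already fits almost exactly.

The model also approaches $\theta_{\rm v}$ at the rate $N^{-2}$, up to a logarithm, so the validation loss gives no warning. Nor does this accuracy show that the selected data are informative. Proposition 3.4 allows training labels that are uniform on a wide interval and independent of the inputs. MTS then reproduces the validation fit by selecting labels that agree with it by chance.

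The harmful term in (1) has order $\eta^2$, and a penalty of the same order removes the collapse. Adding $\frac{\eta^2}2\sum_ip_i^2$ to (1) amounts to replacing $a_i$ by $a_i-\eta p_i$ throughout the definition of $U_t$.

**Theorem 3.9 (Repair).** Suppose Assumption 3.3(c) holds and $N\ge128c_0/(\eta\mu^2)$. Under rule (U) with this replacement, in the long run,

$$\operatorname{Av}[1/\mathrm{EBS}]\le C/N,\qquad \operatorname{Av}[\|e\|^2]\le C\eta/N.$$

## 4 Input Features and the Exact Limit

We now turn to a setting where the limit can be computed exactly, for every $N\ge2$ and with the unmodified hypergradient. The selector is $s_\phi(z)=\exp\langle\phi,\psi(z)\rangle$, where $\psi$ is now a general feature vector. The main model $f_\theta$ may be nonlinear, and the loss is $\frac12(f_\theta(x)-y)^2$. The meta update is

$$\phi_{t+1}=\phi_t+\beta_t\sum_ip_i(a_i-\bar a)\psi(z_i).\tag{3}$$

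The model steps as before with learning rate $\eta_t$, and is then projected onto a compact convex set $\Theta$.

**Assumption 4.1.**

- (a) $y=f_*(x)+\varepsilon$, where $\varepsilon$ is bounded, $(\varepsilon,\psi)$ is independent of $x$, and $\mathbb E[\varepsilon\mid\psi]=0$.
- (b) The features have a finite, nonsingular covariance, and $\sigma^2(\psi):=\mathbb E[\varepsilon^2\mid\psi]=c_*e^{-\langle\phi^*,\psi\rangle}$ for some $\phi^*$ and $c_*>0$.
- (c) $f_*$, $f_\theta$ and $\nabla f_\theta$ are bounded uniformly over $\Theta$, the validation loss is $C^3$, and $\hat\gamma_t$ is uniformly bounded.
- (d) The step sizes are deterministic, $\eta_t\le1$, $\beta_t$ is nonincreasing, $\sum\beta_t\eta_t=\infty$, and $\sum(\beta_t^2+\beta_t\eta_t^2)<\infty$.

For example, one can take $\eta_t=(t+1)^{-1/4}$ and $\beta_t=(t+1)^{-3/4}$. Define the excess risk and the validation curvature along model gradients by

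$$\rho_t=\mathbb E_x(f_{\theta_t}-f_*)^2,\qquad h_t=\mathbb E_x\big[\nabla f_{\theta_t}^\top\,\nabla^2\mathcal L_{\rm val}(\theta_t)\,\nabla f_{\theta_t}\big].$$

**Theorem 4.2 (Convergence to inverse-variance weights).** Under Assumption 4.1, from any initialization, $\phi_t\to\phi^*$ almost surely on the event

$$\Big\{\sum_t\beta_t\eta_t\rho_t<\infty,\quad\liminf_th_t>0\Big\}.$$

This event has probability one if $f_\theta(x)=\langle\theta,x\rangle$, $\mathbb E\|x\|^2>0$, $f_*=f_{\theta^*}$ with $\theta^*\in\Theta$, and the validation loss is a strictly convex quadratic.

The limiting weight is proportional to $1/\sigma^2(\psi)$. If the features only identify the data source, these are the classical weighted least-squares weights. The outcome is different if the features reveal the size of each example's error. This is an idealized version of the error-norm feature used by Du et al. (2026a).

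**Corollary 4.3 (Limit law of the weights).** Let $\varepsilon$ be symmetric with $\Pr(|\varepsilon|\le s)\sim c_1s^\kappa$ as $s\downarrow0$, where $c_1,\kappa>0$, and let $\psi=\log|\varepsilon|$. The limiting selector of Theorem 4.2 gives

$$p_i=\frac{\varepsilon_i^{-2}}{\sum_j\varepsilon_j^{-2}}.$$

As $N\to\infty$, these weights behave as follows.

1. If $\kappa<2$, the ranked weights converge in law to the Poisson–Dirichlet distribution $\mathrm{PD}(\kappa/2,0)$, and $\mathbb E[1/\mathrm{EBS}]\to1-\kappa/2$.
2. If $2<\kappa<4$, then $\mathrm{EBS}/N^{2-4/\kappa}$ converges in law to a positive finite random variable.
3. If $\kappa>4$, then $\mathrm{EBS}/N$ converges to a positive constant.

Noise with a continuous positive density at zero has $\kappa=1$, so $\mathbb E[1/\mathrm{EBS}]\to1/2$. In harmonic mean, an arbitrarily large batch is reduced to two effective examples.

This model also isolates the cause. All feature values have the same expected gradient, so none has an advantage in first-order alignment. If $\hat\gamma_t$ is evaluated at $\theta_t$ instead of $\theta_t'$, then $\phi_t$ is a martingale and has no drift at all. Proofs are in Appendix E.

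## 5 Conclusion

One-step MTS implicitly minimizes gradient noise. In regression this concentrates the weights on examples that are already fitted. The effective batch size is $\Theta(N\delta^{2/3})$ for weights in $[\delta,1]$ and $O(1/\eta+\log N)$ under the unbounded rule. A penalty of order $\eta^2$ restores it to order $N$.

The results are asymptotic in time and use small meta learning rates. Theorem 3.8 relies on the rescaled step of rule (U), and we do not know whether its $1/\eta+\log N$ can be replaced by a constant in general. We have not verified Assumption 3.3(b) for hard-label classification, the setting of the experiments of Du et al. (2026a).

## Appendix A. Lemma 3.5 on Noise and Concentration

**Step 1. Cross terms are nonnegative.** Use $S^{-2}=\int_0^\infty ue^{-uS}\,du$. By independence and Fubini's theorem, for $i\ne j$,

$$\mathbb E\big[p_ip_j\langle v(z_i),v(z_j)\rangle\big]=\int_0^\infty u\,\big\|\mathbb E[we^{-uw}v]\big\|^2\,(\mathbb Ee^{-uw})^{N-2}\,du\ge0.$$

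Expanding the square proves (i).

**Step 2. The weight on large gradients.** Let $s_0=1/(2c_0N)$ and $\pi_s=\sum_{i:r_i>s}p_i$. For $s\ge s_0$,

$$\mathbb E[r^{-2}\mathbf 1\{r>s\}]\le\int_s^\infty2u^{-3}P(r\le u)\,du\le2c_0/s.$$

Writing $p_i=(p_ir_i)r_i^{-1}$ and applying Cauchy–Schwarz gives

$$\mathbb E\pi_s\le\sqrt{2c_0NJ/s}=\sqrt{2c_0k/(Ns)}.\tag{4}$$

The choice $s=y/N$ gives the first displayed bound in (ii). By a union bound, all $r_i$ exceed $s_0$ with probability at least $1/2$. Hence $\mathbb E\pi_{s_0}\ge1/2$, and (4) yields $k\ge1/(16c_0^2)$.

**Step 3. The effective batch size.** For $y<4$ the claimed bound exceeds one. For $y\ge4$, take $s=y/(8c_0N)\ge s_0$ and let $n_s=\#\{i:r_i\le s\}$. This count is binomial with mean at most $y/8$, so Chebyshev's inequality gives

$$\Pr(n_s>y/4)\le\min(1,8/y)\le\sqrt{8/y}\le12c_0\sqrt{k/y}.$$

By (4) and Markov's inequality, $\Pr(\pi_s>1/2)\le8c_0\sqrt{k/y}$. Outside these two events, $\sum_ip_i^2\ge1/(4n_s)\ge1/y$. ∎

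## Appendix B. Theorem 3.6 on the Average Gain

Write

$$K=N/Q,\qquad \sigma_q^2=\mathbb E[q^2r^2]/N,\qquad R=\operatorname{Av}_\alpha[\|\hat g\|^2],\qquad R_q=\operatorname{Av}_\alpha[\|\hat g^q\|^2].$$

**Step 1. Slow variation.** The vector $U_t$ is bounded and all coefficients are at least $\delta$. Under either rule, each coefficient therefore changes by a factor $1+O(\beta)$, and so does each $s_\phi(z)$. This is the only property of the update used below.

It follows that the normalized weights of any batch change by $O(\beta)$, and that $\theta_{t+1}=\theta_t'+O(\beta)$. For any bounded sequence $Y_t$, summation by parts gives $\sum_{t<T}\alpha_t(Y_{t+1}-Y_t)=O(1+\beta T)$. Thus

$$\operatorname{Av}_\alpha[Y_{t+1}-Y_t]=o(1).\tag{5}$$

**Step 2. Noise keeps the model away from $\theta_{\rm v}$.** Let $F_t(\theta)$ be the expectation, over an independent batch, of

$$\sum_ip_i(\phi_t)\big(\ell(\theta,z_i)-\ell(\theta_{\rm v},z_i)\big).$$

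Its gradient is 1-Lipschitz, and $\nabla F_t(\theta_t)=\bar g_t:=\mathbb E_t\hat g_t$. Smoothness and Step 1 give

$$F_{t+1}(\theta_{t+1})\le F_t(\theta_t)-\eta\langle\bar g_t,\hat g_t\rangle+\tfrac12\eta^2\|\hat g_t\|^2+O(\beta).$$

By (5), $\operatorname{Av}_\alpha[\|\bar g\|^2]\le\eta R/2+o(1)$. Also,

$$\|e_{t+1}\|^2=\|e_t\|^2-2\eta\langle e_t,\hat g_t\rangle+\eta^2\|\hat g_t\|^2+O(\beta).$$

Applying (5) again, and then $2\langle e,\bar g\rangle\le\|e\|^2+\|\bar g\|^2$, we get

$$\eta R=2\operatorname{Av}_\alpha[\langle e,\bar g\rangle]+o(1)\le\mathcal E+\eta R/2+o(1).$$

Therefore

$$\eta R\le2\mathcal E+o(1).\tag{6}$$

Since $r_i\le\|g_i\|+\|e_t\|$, Lemma 3.5(i) gives $J_t\le2\mathbb E_t\|\hat g_t\|^2+2\|e_t\|^2$. With (6), this proves the second inequality in (2).

**Step 3. The term containing $\hat g^q$.** The vector $\hat g_t^q$ is an average of conditionally i.i.d. vectors, and its conditional mean has norm at most $\|e_t\|$. Using $\mathbb Eq^2\le Q\le N$,

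$$R_q\le\mathcal E+2\sigma_q^2+2\mathcal E/K\le3\mathcal E+2\sigma_q^2.\tag{7}$$

We have $\|\gamma(\theta_t')-\gamma(\theta_t)\|\le\eta\|\hat g_t\|$. Definition 3.2 and Cauchy–Schwarz then imply

$$\operatorname{Av}_\alpha[\langle\gamma(\theta'),\hat g^q\rangle]\ge\mu\mathcal E-\eta\sqrt{RR_q}.$$

By (6), (7) and $\eta\le\mu^2/128$,

$$\eta\sqrt{RR_q}\le\frac\mu8\mathcal E+\frac{4\eta}\mu R_q+o(1)\le\frac\mu4\mathcal E+\frac{8\eta}\mu\sigma_q^2+o(1).$$

Hence

$$\operatorname{Av}_\alpha[\langle\gamma(\theta'),\hat g^q\rangle]\ge\frac{3\mu}4\mathcal E-\frac{8\eta}\mu\sigma_q^2-o(1).\tag{8}$$

**Step 4. The term containing $\hat g$.** Let $\Xi_t=\langle\gamma(\theta_t)-\gamma(\theta_t'),\hat g_t\rangle$. Convexity and smoothness give $0\le\Xi_t\le\eta\|\hat g_t\|^2$. Decompose

$$\omega_t\langle\gamma(\theta_t'),\hat g_t\rangle=\langle\gamma(\theta_t'),\hat g_t\rangle+(\omega_t-1)\langle\gamma(\theta_t),\hat g_t\rangle+(1-\omega_t)\Xi_t.$$

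*First term.* Convexity gives

$$\eta\langle\gamma(\theta_t'),\hat g_t\rangle\le\mathcal L_{\rm val}(\theta_t)-\mathcal L_{\rm val}(\theta_t').$$

By Step 1, the average of this term is at most $o(1)$. This is where it matters that the validation gradient is taken at the look-ahead point.

*Second term.* The variable $\omega_t$ is independent of the past, with mean one and variance at most $1/K$. Also $\|\gamma(\theta_t)\|\le\|e_t\|$. By Cauchy–Schwarz and (6), the average is at most

$$\sqrt{\mathcal ER/K}\le\mathcal E\sqrt{2/(\eta K)}+o(1)\le\frac\mu8\mathcal E+o(1).$$

*Third term.* Chernoff's bound gives $\Pr(\omega_t<1-\mu/16)\le e^{-\mu^2K/512}$. On that event we use $1-\omega_t\le1$ and $\|\hat g_t\|^2\le2G^2+2\|e_t\|^2$. The average is at most

$$\frac\mu{16}\eta R+2\eta e^{-\mu^2K/512}(G^2+\mathcal E)\le\frac\mu4\mathcal E+2\eta G^2e^{-\mu^2K/512}+o(1).$$

Subtracting these three bounds from (8) gives $\operatorname{Av}_\alpha[X]\ge\frac{3\mu}8\mathcal E-\Delta_q-o(1)$, which implies (2). ∎

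## Appendix C. Theorems 3.7–3.9 on the Effective Batch Size

All three proofs use the identities

$$\langle\phi_t,U_t\rangle=\sum_iw_i(a_i-\bar a)=0,\qquad \mathbb E[\langle\phi^q,U_t\rangle\mid\text{past, training batch}]=NX_t.\tag{9}$$

Each final bound is positive and independent of $\beta$ and $T$. In the long run, the $o(1)$ terms can therefore be absorbed into the constants.

### C.1 Proof of Theorem 3.7

**Step 1. A comparator.** Let

$$\phi^\circ=c_0\delta\,\phi^{q_{\rm b}}+\frac{\tau}{2c_0}\phi^{q_\tau}.$$

The coefficients of the first summand lie in $[\delta,1/2]$, and those of the second lie in $[0,1/2]$. So $\phi^\circ$ is feasible.

Put $Z=\mathbb Es_{\phi^\circ}\ge\tau/(2c_0)$ and $q=s_{\phi^\circ}/Z$. As a convex combination of matching densities, $q$ is matching, and $q\le Q:=2c_0/\tau$. Since $\delta^2=\tau^3$,

$$\mathbb E[q^2r^2]\le C(\delta^2+\tau^3)/\tau^2\le C\tau.$$

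For $N\ge N_0$, Theorem 3.6 applies with $\Delta_q\le C\eta\tau/N$.

**Step 2. The average gain is small.** Clipping is nonexpansive, so (9) gives

$$\|\phi_{t+1}-\phi^\circ\|^2\le\|\phi_t-\phi^\circ\|^2-2\beta\langle\phi^\circ,U_t\rangle/S+O(\beta^2).$$

Summing over $t$ yields $\operatorname{Av}[X/S]\le o(1)$. Let $m_t=\mathbb E_tS$ and $\alpha_t=N/m_t\in[1,1/\delta]$. These time weights change by $O(\beta)$ per step, and

$$\operatorname{Av}_\alpha[(m/S)X]\le o(1).$$

Always $|m_t/S-1|\le1/\delta$. By Hoeffding's inequality, $|m_t/S-1|\le N^{-1/4}/\delta$ outside an event of conditional probability at most $2e^{-2\sqrt N}$. Moreover,

$$|X_t|\le(\|e_t\|+\|\hat g_t\|)(\|\hat g^q_t\|+Q\|\hat g_t\|).$$

Let $C'$ denote constants that may also depend on $\delta$ and $\eta$. The last display is at most $C'(\|e_t\|^2+\|\hat g_t\|^2+\|\hat g_t^q\|^2)$, and also at most $C'(1+\|e_t\|^2)$. Using the second bound on the exceptional event, and then (6) and (7),

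$$\operatorname{Av}_\alpha[X]\le C'N^{-1/4}(\mathcal E+R+R_q)+C'e^{-2\sqrt N}(1+\mathcal E)+o(1)\le C'N^{-1/4}\Big(\mathcal E+\frac1N\Big)+o(1).$$

For $N\ge N_0$ this is at most $\mu\mathcal E/8+\eta\tau/N+o(1)$. Theorem 3.6 now gives $\mathcal E\le C\eta\tau/N$ and $\operatorname{Av}_\alpha[J]\le C\tau/N$ in the long run. With $k_t=N^2J_t$ and $n_*=N\tau$, the second bound reads

$$\operatorname{Av}[k/m]\le Cn_*\operatorname{Av}[1/m].\tag{10}$$

**Step 3. Two lower bounds on the noise.** By Lemma 3.5,

$$\mathrm{EBS}\le1600c_0^2k_t\quad\text{with conditional probability at least }1/2.\tag{11}$$

Since $w_i\le1$, we have $\mathrm{EBS}\ge S$. For $N\ge N_0$, we also have $S\ge m_t/2$ with conditional probability greater than $1/2$. Hence $k_t\ge cm_t$.

Next, Assumption 3.3(a) gives $P(r\le1/(8c_0))\le1/8$. By two applications of Markov's inequality, with probability at least $1/2$ both $S\le4m_t$ and at least $N/2$ of the $r_i$ exceed $1/(8c_0)$. All weights are at least $\delta$, so $J_t\ge cN\delta^2/m_t^2$. In summary,

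$$k_t\ge cm_t,\qquad k_t\ge cn_*^3/m_t^2.\tag{12}$$

**Step 4. Removing the time weights.** The first bound in (12) and (10) give $\operatorname{Av}[1/m]\ge c/n_*$. The second bound, (10) and Jensen's inequality give

$$\operatorname{Av}[1/m]^3\le\operatorname{Av}[m^{-3}]\le Cn_*^{-2}\operatorname{Av}[1/m].$$

Consequently,

$$\operatorname{Av}[1/m]\le C/n_*,\qquad \operatorname{Av}[m^{-3}]\le C/n_*^3,\qquad \operatorname{Av}[k/m]\le C.$$

By Hölder's inequality,

$$c/n_*\le\operatorname{Av}[1/m]\le\operatorname{Av}[k/m]^{2/5}\operatorname{Av}[1/k]^{2/5}\operatorname{Av}[m^{-3}]^{1/5}.$$

So $\operatorname{Av}[1/k]\ge c/n_*$, and (11) gives $\operatorname{Av}[1/\mathrm{EBS}]\ge c/n_*$.

For the upper bound, $1/\mathrm{EBS}\le1/S$, and $\mathbb E_t[1/S]\le2/m_t$ by the concentration in Step 2. Finally,

$$\operatorname{Av}[\|e\|^2]\le\mathcal E\operatorname{Av}[\alpha]\le(C\eta\tau/N)(C/\tau)\le C\eta/N.\qquad∎$$

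### C.2 Proof of Theorem 3.8

**Step 1. No matching density has positive average gain.** By (9) and the boundedness of $U_t$,

$$\|\phi_{t+1}-\delta\mathbf 1\|^2\le\|\phi_t-\delta\mathbf 1\|^2-2\beta\delta\langle\mathbf 1,U_t\rangle+\beta^2\|U_t\|^2.$$

Hence $\|\phi_T\|=O(\sqrt T)$ for $\beta\le1$. Rule (U) also gives $\beta\sum_{t<T}U_t\le\phi_T$ coordinatewise. For every fixed $\phi^q\ge0$, it follows that

$$\operatorname{Av}[\langle\phi^q,U\rangle]\le O\big(1/(\beta\sqrt T)\big)=o(1).\tag{13}$$

By (9), $\operatorname{Av}[X]\le o(1)$.

**Step 2. The concentrated comparator.** Apply Theorem 3.6 with $\alpha_t=1$, $q=q_\tau$ and $Q=c_0/\tau=N/K$. Then

$$\mathbb E[q^2r^2]/N\le Q\tau^2/N=c_0^2K/N^2,\qquad e^{-\mu^2K/512}\le N^{-2}.$$

Thus $\Delta_q\le C\eta K/N^2$. In the long run,

$$\mathcal E\le C\eta K/N^2,\qquad \operatorname{Av}[N^2J]\le CK.$$

Lemma 3.5(ii), applied conditionally at each step, and Jensen's inequality give both concentration bounds. The lower bound on $\mathcal E$ follows from (2) and $N^2J_t\ge1/(16c_0^2)$. ∎

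### C.3 Proof of Theorem 3.9

The modified $U_t$ is still bounded and orthogonal to $\phi_t$. So (13) and Theorem 3.6 remain valid. Take $\alpha_t=1$, $q=q_{\rm b}$ and $Q=c_0$. Given the past and the training batch, the mean of $\langle\phi^q,U_t\rangle/N$ is now

$$X_t-\frac\eta N\sum_iq(z_i)p_i+\eta\,\omega_t\sum_ip_i^2\ \ge\ X_t-\frac{\eta c_0}N+\frac{\eta}{c_0\,\mathrm{EBS}}.$$

Combining this with (13) and (2),

$$\frac\mu4\mathcal E+\frac\eta{c_0}\operatorname{Av}[1/\mathrm{EBS}]\le\frac{\eta c_0}N+\Delta_q+o(1).$$

Since $\Delta_q\le C\eta/N$, both claims follow. ∎

## Appendix D. Proposition 3.4 on Least Squares

**Step 1. Regularity.** The Lipschitz and convexity conditions are immediate. Let $G$ bound $|\xi|$, so that $r=|\xi|\|x\|\le G$.

Let $\Pi_j$ be the orthogonal projection onto $\{\theta:\langle\theta,x_j\rangle=y_j\}$. Aharoni et al. (1984) proved that any sequence of successive projections of a point onto members of a finite family of affine hyperplanes in Euclidean space is bounded.

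It follows that the set $\mathcal O$ of points reachable from $\theta_0$ by finitely many projections is bounded. Otherwise, since projections are nonexpansive, one could travel arbitrarily far from every starting point. Concatenating such trips would give an unbounded sequence.

The projections are affine, so they preserve the convex hull of $\mathcal O$. Each model step is a convex combination of the identity and projections, with coefficients $\eta p_i\|x_i\|^2$ on the projections. Hence $\theta_t$ and $\theta_t'$ stay in this hull whatever the weights are, and $\hat\gamma_t$ is bounded as well.

**Step 2. Condition (a).** In the population, the density bound and $\|x\|\ge x_-$ give $\Pr(r\le s)\le c_2s$ for all $s>0$ and some $c_2$. By the Glivenko–Cantelli theorem, the empirical distribution function is eventually within $1/(4N)$ of the population one. Condition (a) follows for any $c_0\ge2c_2$.

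**Step 3. Population densities.** Let $f(\xi\mid x)$ be the conditional density, $b(x)=\mathbb E[\xi\mid x]$ and $B=G/\xi_0^2$. Define

$$q_\tau=\frac{\mathbf 1\{|\xi|\le\tau\}}{2\tau f(\xi\mid x)},\qquad q_{\rm b}=\frac1{1+2B\xi_0}\left(1+\frac{B\,\mathbf 1\{|\xi|\le\xi_0\}}{f(\xi\mid x)}\Big(1-\frac{\operatorname{sgn}(\xi)\,b(x)}G\Big)\right).$$

Direct integration shows that both satisfy $\mathbb E[q\mid x]=1$ and $\mathbb E[q\xi\mid x]=0$. Therefore $\mathbb E[qxx^\top]=H$ and $\mathbb E[q\xi x]=0$.

The density $q_\tau$ is at most $1/(2\tau f_-)$ and vanishes where $r>\tau$. The density $q_{\rm b}$ is bounded above and below by positive constants.

**Step 4. Empirical densities.** Let $q$ be either density, and let $\mathbb E_n$ denote the empirical mean. The condition $AH+HA\succ0$ forces $H\succ0$, so $\mathbb E[q\xi^2xx^\top]\succ0$. By the law of large numbers, almost surely

$$\lambda_n:=\big(\mathbb E_n[q\xi^2xx^\top]\big)^{-1}\mathbb E_n[q\xi x]\to0.$$

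Let $q_n$ be $q\,(1-\xi\langle\lambda_n,x\rangle)$, normalized to have empirical mean one. Then $\mathbb E_n[q_n\xi x]=0$ exactly. Also $q_n/q\to1$ uniformly where $q>0$, and $\mathbb E_n[q_nxx^\top]\to H$.

For large $n$, $q_n$ is therefore a matching density with $\mu=\lambda_{\min}(AH+HA)/4$. Conditions (b) and (c) hold for a sufficiently large $c_0$ that does not depend on $N$, $\tau$ or $n$. ∎

## Appendix E. Theorem 4.2 and Corollary 4.3 on the Exact Limit

In this appendix, constants may depend on $N$ and on the quantities in Assumption 4.1.

### E.1 Proof of Theorem 4.2

**Step 1. The mean update.** Write $\psi_i=\psi(z_i)$, $\bar\psi=\sum_ip_i\psi_i$, $\sigma_i^2=\sigma^2(\psi_i)$ and $A_t=\nabla^2\mathcal L_{\rm val}(\theta_t)$. Condition on the past and on $\psi_1,\dots,\psi_N$, which fixes $p$.

By Assumption 4.1(a), the gradients are then independent with common mean $\bar g=\mathbb E_x[(f_{\theta_t}-f_*)\nabla f_{\theta_t}]$. Put $\zeta_i=g_i-\bar g$. Since $\sum_ip_i(\psi_i-\bar\psi)=0$, the direction in (3) equals

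$$W_t=\sum_ip_i(\psi_i-\bar\psi)\langle\hat\gamma_t,\zeta_i\rangle.$$

Taylor's theorem gives

$$\gamma(\theta_t')=\gamma(\theta_t)-\eta_tA_t\Big(\bar g+\sum_jp_j\zeta_j\Big)+O(\eta_t^2).$$

After taking the inner product with $\zeta_i$ and the conditional mean, only the term $j=i$ and the remainder survive. In particular $\gamma(\theta_t)$ contributes nothing, which proves the martingale claim at the end of Section 4.

Now $\zeta_i=[(f_{\theta_t}-f_*)\nabla f_{\theta_t}-\bar g]-\varepsilon_i\nabla f_{\theta_t}$, evaluated at $x_i$. The cross term between these two parts has conditional mean zero. So the conditional mean of $\zeta_i^\top A_t\zeta_i$ is $h_t\sigma_i^2+O(\rho_t)$, and

$$\mathbb E_tW_t=-\eta_th_tD(\phi_t)+O(\eta_t\rho_t+\eta_t^2),\qquad D(\phi)=\mathbb E\sum_ip_i^2\sigma_i^2(\psi_i-\bar\psi).\tag{14}$$

**Step 2. The drift points toward $\phi^*$.** Let $u_i=\langle\phi-\phi^*,\psi_i\rangle$. Then $p_i\sigma_i^2=c_*e^{u_i}/S$, so

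$$\Gamma(\phi):=\langle D(\phi),\phi-\phi^*\rangle=\frac{c_*}2\,\mathbb E\Big[\frac1S\sum_{i,j}p_ip_j(e^{u_i}-e^{u_j})(u_i-u_j)\Big].$$

Every summand is nonnegative. Since $N\ge2$ and the feature covariance is nonsingular, $\Gamma(\phi)>0$ unless $\phi=\phi^*$. The function $D$ is bounded and continuous by dominated convergence. Hence $\Gamma$ is continuous and $\Gamma(\phi)\le C\|\phi-\phi^*\|$.

**Step 3. Almost sure convergence.** Let $Z_t=\|\phi_t-\phi^*\|^2$, and let $h_t^\pm$ be the positive and negative parts of $h_t$. Since $\|W_t\|\le C\max_i\|\psi_i\|$, equation (14) gives

$$\mathbb E_tZ_{t+1}\le Z_t-2\beta_t\eta_th_t^+\Gamma(\phi_t)+C\beta_t\eta_t(\rho_t+\eta_t+h_t^-)(1+Z_t)+C\beta_t^2.$$

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E_tZ_{t+1}\le(1+b_t)Z_t+b_t'-d_t$, then almost surely on $\{\sum(b_t+b_t')<\infty\}$, the sequence $Z_t$ has a finite limit and $\sum d_t<\infty$.

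On the event in Theorem 4.2, the error coefficients are summable. So $Z_t$ converges and $\sum\beta_t\eta_th_t^+\Gamma(\phi_t)<\infty$. As $\sum\beta_t\eta_t=\infty$ and $\liminf h_t>0$, we get $\liminf\Gamma(\phi_t)=0$. The sequence $\phi_t$ is bounded, so a subsequence converges to $\phi^*$. Therefore $Z_t\to0$.

**Step 4. The linear case.** Let $A$ be the validation Hessian and $H=\mathbb E[xx^\top]$. Then $h_t=\operatorname{tr}(AH)>0$ and $\langle\theta_t-\theta^*,\mathbb E_t\hat g_t\rangle=\rho_t$. Also

$$\|p(\phi_{t+1})-p(\phi_t)\|_1\le C\beta_t\max_i\|\psi_i\|^2.$$

Projection onto $\Theta$ does not increase the distance to $\theta^*$, so

$$\mathbb E_t\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta_t\rho_t+C\eta_t(\eta_t+\beta_t).$$

Multiply by the nonincreasing sequence $\beta_t$, take expectations and sum:

$$2\sum_t\beta_t\eta_t\,\mathbb E\rho_t\le\beta_0\|\theta_0-\theta^*\|^2+C\sum_t(\beta_t\eta_t^2+\beta_t^2)<\infty.$$

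The event in the theorem therefore has probability one. ∎

### E.2 Proof of Corollary 4.3

Symmetry gives $\mathbb E[\varepsilon\mid\psi]=0$, and $\sigma^2(\psi)=e^{2\psi}$. The power law at zero and the boundedness of $\varepsilon$ give $0<\operatorname{Var}\psi<\infty$. Thus $\phi^*=-2$, and the limiting weight $w=\varepsilon^{-2}$ satisfies $\Pr(w>u)\sim c_1u^{-\kappa/2}$.

We use a classical fact about positive i.i.d. variables whose tail is asymptotic to a multiple of $u^{-a}$, with $0<a<1$ (LePage et al., 1981; Pitman and Yor, 1997). Their sum divided by $N^{1/a}$ converges to a positive stable law. Their ranked values divided by their sum converge to $\mathrm{PD}(a,0)$. A size-biased pick from $\mathrm{PD}(a,0)$ has law $\mathrm{Beta}(1-a,a)$, so the expected sum of squares is $1-a$.

If $\kappa<2$, apply this to $w$ with $a=\kappa/2$. The sum of squares is bounded and continuous on ranked weight sequences, because the terms beyond rank $j$ contribute at most $1/j$. This proves case 1.

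If $2<\kappa<4$, then $N^{-1}\sum_iw_i\to\mathbb Ew<\infty$, while $N^{-4/\kappa}\sum_iw_i^2$ has a positive stable limit. Case 2 follows from $\mathrm{EBS}=(\sum_iw_i)^2/\sum_iw_i^2$.

If $\kappa>4$, the law of large numbers gives $\mathrm{EBS}/N\to(\mathbb Ew)^2/\mathbb Ew^2$. ∎
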